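\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal X}
\newcommand{\C}{\mathbb C}
\newcommand{\Px}{\mathcal P}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\nats}{\mathbb N}
\newcommand{\alg}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\er}{\operatorname{er}}
\newcommand{\ab}{\operatorname{ab}}
\newcommand{\mis}{\operatorname{mis}}
\newcommand{\cell}{\operatorname{cell}}

\title{Lossless Activized Learning: Transforming Passive to Active\\
with No Increase in Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

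\begin{document}
\maketitle

\begin{abstract}
Hanneke proved that, for a VC class and noise-free labels, every passive learner can be
turned into an active learner that needs asymptotically fewer labels, up to a factor
$c>1$ in the error rate, and provided the passive label complexity is
$\omega(\log(1/\eps))$. We prove this with $c=1$, and for every class without an
infinite VCL tree. The logarithm can be replaced by any prescribed divergent function
using a finite pool of unlabeled data, and by $1$ using the whole unlabeled sequence.
For learners that read finitely many examples and targets in the closure of the class,
the condition on the class is also necessary. Our method requests its labels in three
batches. We construct a VC class for which two batches do not suffice, whatever the
value of $c$.
\end{abstract}

\section{Introduction and Background}

In many applications of classification, examples are cheap and their labels are not.
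An active learner tries to save labels by choosing the examples to be labeled. Since a
good passive algorithm is often already at hand, it is attractive to obtain the active
learner by a reduction: a fixed procedure, called an \emph{activizer}, that uses the
passive algorithm as a subroutine and reaches its accuracy with far fewer labels.

The main theorem of \citet[Theorem 6]{H12} says that every VC class has a
\emph{universal} activizer, one that works for all passive algorithms. In terms of
the active and passive label complexities, the guarantee is
\begin{equation}\label{eq:old}
\Lambda_a(c\eps,f,\Px)=o\big(\Lambda_p(\eps,f,\Px)\big)
\end{equation}
for each target $f$ and distribution $\Px$ for which $\Lambda_p$ is finite and grows
faster than every power of $\log(1/\eps)$. The proof gives $c=3$ and needs only
$\Lambda_p=\omega(\log(1/\eps))$; Hanneke notes that $c=1+o(1)$ is possible. So the
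reduction may give up some accuracy, and it promises no saving where the passive
algorithm is at its best. Section 7 of that paper raises the following questions,
which are the subject of this one.
\begin{itemize}
\item Can one take $c=1$?
\item Can the growth condition be weakened to $\Lambda_p=\omega(1)$?
\item Are there universal activizers for classes of infinite VC dimension?
\item The known activizer uses three batches of label requests. Do two always suffice?
\end{itemize}

\subsection{Background}

In the worst case over targets and distributions, active learning may save almost
nothing, even for very simple classes \citep{D05,HY15}. \citet{BHV10} found that the
picture changes if the target is held fixed as $\eps\to0$. For a VC class and a known
distribution, they improved on any given passive algorithm by decomposing the class
into countably many easier ones. \citet{H12} removed the knowledge of the
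distribution, inferring labels by a vote among shatterable sets. \citet{YH13} extended
that theorem to uniform classification noise. For arbitrary noise, \citet{H25}
obtained general improvements in the minimax sense.

The closest later work concerns universal learning rates. \citet{BHMHY21} introduced
VCL trees. They showed that a class can be passively learned at rate $O(1/n)$, with
distribution-dependent constants, exactly when it has no infinite VCL tree.
\citet{HKMV24} classified the corresponding active rates, and in particular obtained
the rate $o(1/n)$ for these classes. Such results describe the best rate that holds
throughout a class. An activizer must do more, since on a particular $(f,\Px)$ the
given passive algorithm may converge much faster than that rate.

Our tools include the pattern avoidance functions of \citet{BHMHY21}, the
one-inclusion graph of \citet{HLW94}, and the shifting argument of \citet{Ha95}.
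Other borrowed ideas are credited where they are used.

\subsection{Summary of Contributions}

\begin{itemize}
\item For every class without an infinite VCL tree, we give a three-batch
meta-algorithm with the following property. For every $K$ and all large $n$, its
expected error with $n$ labels is at most the larger of $\beta_n$ and the expected
error of the passive algorithm with $Kn$ labels. The sequence $\beta_n$ can be chosen
freely, and it affects only the amount of unlabeled data (Theorem~\ref{thm:main}).
\item We deduce \eqref{eq:old} with $c=1$. With a finite pool, it is enough that
$\Lambda_p$ grow as fast as a prescribed divergent function. With access to the whole
unlabeled sequence, as in Hanneke's model, $\Lambda_p=\omega(1)$ is enough
(Corollary~\ref{cor:main}). Both statements are new already for VC classes.
\item We prove a converse. If the class has an infinite VCL tree, there is a passive
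algorithm over which no halting active learner can guarantee to save even one label
(Theorem~\ref{thm:converse}).
\item We show that some VC class has no two-batch universal activizer, even in the
sense of \eqref{eq:old} (Theorem~\ref{thm:two}).
\end{itemize}

\subsection{Outline of the Paper}

Section~\ref{sec:def} fixes the model. Section~\ref{sec:act} presents the activizer
and its guarantees. Section~\ref{sec:limits} gives the two negative results, and
Section~\ref{sec:open} lists open problems. The proofs are in the appendices.

\section{Definitions and Notation}\label{sec:def}

We use the model of \citet{H12}. The instance space $\X$ is standard Borel, and $\C$
is a set of classifiers $\X\to\{-1,+1\}$. As in \citet{BHMHY21}, we assume that
$\C=\{h(\vartheta,\cdot):\vartheta\in\Theta\}$ for a Polish space $\Theta$ and a Borel
map $h$, and we allow algorithms to be universally measurable. The examples
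$X_1,X_2,\ldots$ are i.i.d.\ with law $\Px$, their labels are $f(X_i)$, and
$\er(h)=\Px(h\ne f)$. The pair $(f,\Px)$ is \emph{realizable} if
$\inf_{h\in\C}\er(h)=0$; this includes every $f\in\C$. We write $[m]=\{1,\ldots,m\}$
and apply $f$ to tuples coordinatewise.

A passive algorithm $\alg_p$ receives the first $m$ examples with their labels. An
active algorithm has access to the unlabeled sequence and may request at most $n$
labels. Both may be randomized. We write $e_p(m)$ and $e_a(n)$ for the expected error
rates of their outputs. An algorithm \emph{achieves label complexity} $\Lambda$, with
values in $\nats\cup\{\infty\}$, if its expected error is at most $\eps$ whenever its
number of labels ($m$ or $n$) is at least $\Lambda(\eps,f,\Px)$. A
\emph{meta-algorithm} is an active algorithm that takes $\alg_p$ as a further input.
It is a \emph{universal activizer} if, for every $\alg_p$ and every $\Lambda_p$ that
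$\alg_p$ achieves, it achieves a $\Lambda_a$ satisfying \eqref{eq:old} for all
$f\in\C$ and $\Px$ that meet the growth condition stated there. The constant $c\ge1$
may depend on $(f,\Px)$.

An active algorithm uses $r$ \emph{batches} if it makes its requests in $r$ rounds,
each chosen from the unlabeled data, its internal randomness, and the answers of
earlier rounds. It is \emph{halting} if, for every $(f,\Px)$ and $n$, it almost surely
returns its classifier after reading finitely many examples. It has a \emph{bounded
pool} if the number of examples read is at most a function of $n$.

\begin{definition}\label{def:lossless}
A \emph{threshold} is a nonincreasing $g:(0,1)\to\nats$ with $g(\eps)\to\infty$ as
$\eps\to0$. A meta-algorithm is a \emph{lossless universal activizer above $g$} if,
for every $\alg_p$ and every $\Lambda_p$ that $\alg_p$ achieves, it achieves a
$\Lambda_a$ with
\begin{equation}\label{eq:new}
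\Lambda_a(\eps,f,\Px)=o\big(\Lambda_p(\eps,f,\Px)\big)
\end{equation}
for all realizable $(f,\Px)$ such that $\Lambda_p(\cdot,f,\Px)$ is finite and
$\Omega(g)$.
\end{definition}

For $g(\eps)=\lceil\log(1/\eps)\rceil$, such a meta-algorithm is a universal
activizer with $c=1$.

\begin{definition}[\citealp{BHMHY21}]
An \emph{infinite VCL tree} for $\C$ is an infinite rooted tree in which each node of
depth $i\ge0$ carries $i+1$ points of $\X$ and has one child for each labeling of
them, such that the labeled points along any finite path from the root are consistent
with some $h\in\C$.
\end{definition}

Each node carries a shattered set, so a VC class has no infinite VCL tree. Many
classes of infinite VC dimension have none either \citep{BHMHY21}.

\subsection{A Motivating Example}

\begin{example}
Suppose that $e_p(m)=\eps_j$ for $m_j\le m<m_{j+1}$, where $\eps_j\downarrow0$ and
$m_{j+1}$ is vastly larger than $m_j$. Consider an active learner that imitates
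$\alg_p$ on samples of size $m_j$ using $o(m_j)$ labels, but whose error is larger by
some positive amount. However small that amount is, the imitation does not reach error
$\eps_j$ until it can handle samples of size $m_{j+1}$.
\end{example}

Thus $c=1$ does not follow from $c=1+o(1)$: every loss has to be removed or paid for.
Hanneke's activizer has three sources of loss. Its first batch may be
unrepresentative, so that labels are inferred wrongly. The sample prepared for
$\alg_p$ may need more requests than the budget allows. Finally, the tournament among
the candidate classifiers may select one that is slightly worse than the best.

\section{A Lossless Activizer}\label{sec:act}

We deal with the three losses in turn. We make the failure probability of the first
batch depend on the amount of \emph{unlabeled} data. We give samples that need too
many requests random labels, which are all correct at least as often as such samples
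occur. We replace the tournament by a predictor that is strictly better than the best
candidate, and its gain pays for the remaining failure probability. (Paying for rare
failures by a small gain is also a theme of monotone learning; see
\citealp{BDKMMS22}.)

\subsection{Three Ingredients}

A \emph{rule} of arity $r\ge1$ is a map $G:\X^r\to\{-1,+1\}^r$, read as naming a
forbidden pattern. It is \emph{valid} if $\Px^r(x:G(x)=f(x))=0$. A \emph{partial
classifier} is a map $\phi:\X\to\{-1,0,+1\}$. We put $\er(\phi)=\Px(\phi=-f)$ and
$\ab(\phi)=\Px(\phi=0)$, say that $\phi$ \emph{abstains} where it is $0$, and call
$\phi$ \emph{sound} if $\er(\phi)=0$. The first ingredient produces such objects with
positive probability, without any labels.

\begin{lemma}\label{lem:sample}
Suppose $\C$ has no infinite VCL tree. One can generate a random rule $G$ and a random
partial classifier $\phi$ from coin flips and unlabeled examples, the number of
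examples being bounded by a function of the coin flips, so that for every realizable
$(f,\Px)$ and every $\delta>0$,
\[
\P(G\text{ is valid})>0
\qquad\text{and}\qquad
\P\big(\phi\text{ is sound and }\ab(\phi)\le\delta\big)>0 .
\]
\end{lemma}

The second ingredient is a substitute for $\C$ that has finite VC dimension. Let
$k,M\in\nats$, and let $G_1,\ldots,G_M$ be rules. For $x\in\X^u$, say that
$y\in\{-1,+1\}^u$ \emph{avoids} a rule $G$ of arity $r$ on $x$ if
$(y_{i_1},\ldots,y_{i_r})\ne G(x_{i_1},\ldots,x_{i_r})$ for all distinct
$i_1,\ldots,i_r\in[u]$. Define
\[
F(x)=\big\{y:\ \text{for at least $M/k$ indices $i$, $G_i$ has arity $\le k$ and $y$
avoids $G_i$ on $x$}\big\}.
\]

\begin{lemma}\label{lem:vc}
Every $F(x)$ has VC dimension at most $d=d(k)=\max\{d'\in\nats:2^{d'}\le k(d'+1)^k\}$.
\end{lemma}

Call $B\subseteq[u]$ a \emph{net} for $W\subseteq\{-1,+1\}^u$ if any two members of
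$W$ that agree on $B$ differ in at most $u/k$ coordinates. By the $\eps$-net theorem
\citep{HW87}, applied to the disagreement sets of pairs in $W$, there is a $b=b(k)$
such that, whenever $u\ge b$ and $W$ has VC dimension at most $d$, a uniformly random
$b$-subset of $[u]$ is a net with probability at least $1/2$.

The third ingredient replaces the tournament. The \emph{one-inclusion graph} of
$W\subseteq\{-1,+1\}^N$ joins the members of $W$ that differ in exactly one
coordinate. Write $|y|$ for the number of coordinates of $y$ equal to $+1$.

\begin{lemma}\label{lem:orient}
Let $N=4d+2$, and let $W\subseteq\{-1,+1\}^N$ have VC dimension at most $d$. Its
one-inclusion graph has an orientation in which every $y$ has out-degree at most
$\min\{|y|,N-|y|,2d\}$.
\end{lemma}

Fix such an orientation for each $W$. Given $N-1$ labeled points, the \emph{cell
predictor} draws a position uniformly from $[N]$. To classify a point, it inserts the
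point at that position, obtaining $x\in\X^N$. At most two members of $F(x)$ agree with
the known labels. If there is one, the predictor follows it. If there are two, it
follows the head of the edge between them. If there is none, it predicts $-1$. This is
the algorithm of \citet{HLW94} with a special orientation. The bounds $|y|$ and
$N-|y|$ make it as good as the better constant classifier, and the bound $2d$ supplies
the strict gain.

\subsection{The Meta-Algorithm}

Given the budget $n$, let $k$ be the largest integer with
$b(k)+4^k(4d(k)+1)\le n/2$; if there is none, we return a constant. Thus $k\to\infty$
as $n\to\infty$. Put $N=4d+2$ and $\delta_K=4^{-2K^2(K+1)}/12$. The parameter
$M\ge b$ controls the amount of unlabeled data. Each use of unlabeled examples below
takes fresh ones.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Meta-Algorithm L}\\
Input: passive algorithm $\alg_p$, label budget $n$\qquad Output: classifier $\hat h$
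\smallskip\hrule
\begin{enumerate}\setcounter{enumi}{-1}\setlength{\itemsep}{1pt}
\item Generate independent copies $G_1,\ldots,G_M$ of $G$ and
$\phi_1,\ldots,\phi_M$ of $\phi$.
\item (First batch.) Take a tuple $U$ of $M$ examples. Request the labels on a net of
size $b$ for $F(U)$. Choose $\hat y\in F(U)$ that agrees with them (any $\hat y$ if
there is none).
\item For each $K\in[k]$, let $I_K$ be the set of $i$ such that $\phi_i$ gives the
label opposite to $\hat y$ on at most a $2/k$ fraction of $U$, and abstains on at most
a $2\delta_K$ fraction of $U$. Let $\Phi_K(x)=y\in\{-1,+1\}$ if more than half of the
$i\in I_K$ have $\phi_i(x)=y$, and let $\Phi_K(x)=0$ otherwise.
\item (Second batch.) For each $K\in[k]$, take $M$ blocks of $Kn$ examples. Call a
block \emph{light} if $\Phi_K$ abstains on at most $n/(2K(K+1))$ of its examples, and
\emph{heavy} otherwise.
\begin{enumerate}
\item Label the first light block by $\Phi_K$, requesting the labels where it
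abstains. Let $h_K$ be the output of $\alg_p$ on this block.
\item Label the first heavy block by fair coin flips. Let $h_K'$ be the output of
$\alg_p$ on this block.
\end{enumerate}
If the required block does not exist, use the constant $-1$ instead.
\item (Third batch.) Partition $\X$ into at most $4^k$ cells according to the values
of $h_1,h_1',\ldots,h_k,h_k'$. Take $M$ examples. In each cell containing at least
$N-1$ of them, request the labels of the first $N-1$.
\item Return the classifier $\hat h$ that uses the cell predictor in each such cell,
and is $-1$ elsewhere.
\end{enumerate}
\end{minipage}}
\end{center}

Steps 1 and 4 together request at most $n/2$ labels. So does Step 3, because
$\sum_K1/(K(K+1))=1$. Appendix~\ref{app:infinite} defines the version with $M=\infty$.

\subsection{General Results on Lossless Activized Learning}

\begin{theorem}\label{thm:main}
Suppose $\C$ has no infinite VCL tree, and let $\beta_1,\beta_2,\ldots\in[0,1]$. There
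is a choice of $M=M(n)$ for which Meta-Algorithm L has the following property. For
every realizable $(f,\Px)$ and every $K\in\nats$ there is an $n_0$ such that, for all
$n\ge n_0$ and all passive algorithms $\alg_p$,
\[
e_a(n)\le\max\{e_p(Kn),\ \beta_n\}.
\]
The meta-algorithm uses three batches. If every $\beta_n$ is positive, it can be run
with a bounded pool.
\end{theorem}

Nothing is assumed about $\alg_p$, not even that $e_p$ is monotone, and $n_0$ does not
depend on $\alg_p$ or on the $\beta_n$.

\begin{corollary}\label{cor:main}
Suppose $\C$ has no infinite VCL tree.
\begin{enumerate}
\item[(a)] For every threshold $g$ there is a lossless universal activizer above $g$
with three batches and a bounded pool.
\item[(b)] There is a three-batch meta-algorithm, using the whole unlabeled sequence,
that satisfies \eqref{eq:new} for every $\alg_p$, every $\Lambda_p$ it achieves, and
every realizable $(f,\Px)$ such that $\Lambda_p(\cdot,f,\Px)$ is finite and
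$\omega(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\Lambda_a$ be the least label complexity that the meta-algorithm achieves. For
(a), choose $\beta_n\in(0,1)$ with $g(\beta_n)\ge n^2$. Then $n>\sqrt{g(\eps)}$
implies $\beta_n<\eps$. So for each $K$, Theorem~\ref{thm:main} gives
\[
\Lambda_a(\eps,f,\Px)\le1+\max\big\{n_0,\ \sqrt{g(\eps)},\ \Lambda_p(\eps,f,\Px)/K\big\}.
\]
Hence $\limsup_{\eps\to0}\Lambda_a/\Lambda_p\le1/K$ for every $K$. For (b), take
$\beta_n=0$, which removes the term $\sqrt{g(\eps)}$.
\end{proof}

The condition in (b) cannot be weakened, since $\Lambda_a\ge1$. The algorithm in (b)
is allowed in Hanneke's model, but it is not halting. Applying
Theorem~\ref{thm:main} with $\beta_n=2^{-n}$ to the passive algorithm of
\citet{BHMHY21} recovers the $o(1/n)$ rate of \citet{HKMV24}.

\section{The Limits of Activized Learning}\label{sec:limits}

\subsection{Necessary and Sufficient Conditions for Lossless Activizers}

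If $\C$ has an infinite VCL tree, a passive algorithm can profit from a very unlikely
sample that contains slightly more evidence than $n$ labels can ever supply. The
profit is tiny, but under Definition~\ref{def:lossless} it counts.

\begin{theorem}\label{thm:converse}
Suppose $\C$ has an infinite VCL tree, and let $g$ be a threshold. There is a passive
algorithm achieving a label complexity $\Lambda_p\ge g$ with the following property.
For every halting active algorithm and every $\Lambda_a$ it achieves, there is a
realizable $(f,\Px)$ such that $\Lambda_p(\cdot,f,\Px)$ is finite and
$\Lambda_a(\eps,f,\Px)\ge\Lambda_p(\eps,f,\Px)$ for arbitrarily small $\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:converse}. Together with
Corollary~\ref{cor:main}(a), it gives a characterization.

\begin{corollary}\label{cor:char}
For any threshold $g$, a class has a halting lossless universal activizer above $g$ if
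and only if it has no infinite VCL tree.
\end{corollary}

\subsection{Three Batches Are Necessary}

The third batch of Meta-Algorithm L serves only to combine the candidates. One might
hope to merge it with the second batch. The next theorem shows that in general no
method can do so, even one that knows $\Px$ and is allowed any constant $c$.

\begin{theorem}\label{thm:two}
There are a VC class $\C$, a distribution $\Px$, and a passive algorithm achieving a
label complexity $\Lambda_p\ge\eps^{-1/2}$, with the following property. For every
two-batch active algorithm, halting or not, and every $\Lambda_a$ it achieves, there
is an $f\in\C$ such that $\Lambda_p(\cdot,f,\Px)$ is finite and, for every $c\ge1$,
\[
\Lambda_a(c\eps,f,\Px)\ne o\big(\Lambda_p(\eps,f,\Px)\big).
\]
In particular, $\C$ has no two-batch universal activizer.
\end{theorem}

At each scale, the target has a small positive set whose identity points to one short
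interval, and that interval may or may not be positive. A passive sample, larger than
the budget by a constant factor, identifies the set with high probability. The active
learner's first batch sometimes misses the set, and its second batch then does not
know which interval to test. The details are in Appendix~\ref{app:two}.

\section{Open Problems}\label{sec:open}

\begin{itemize}
\item Can Corollary~\ref{cor:main}(b) be achieved by a halting algorithm? Does
Theorem~\ref{thm:converse} hold for algorithms that are not halting?
\item The target in Theorem~\ref{thm:converse} lies in the closure of $\C$. What
replaces Corollary~\ref{cor:char} if only targets in $\C$ itself are considered?
\item Meta-Algorithm L is not designed to be computationally efficient, and we give no
rate for the $o(\cdot)$ in \eqref{eq:new}. Can a lossless activizer be efficient? Can
it match the quantitative bounds of \citet[Section 5]{H12}?
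\end{itemize}

\appendix

\section{Proofs Related to Section~\ref{sec:act}: The Lossless Activizer}

\subsection{The Three Ingredients}

We use the following result of \citet[Section 5]{BHMHY21}. \emph{If $\C$ has no
infinite VCL tree, then for each $t$ there is a universally measurable map from
sequences of $t$ labeled examples to rules of arity at most $t+1$, such that for every
realizable $(f,\Px)$, the rule obtained from $(X_i,f(X_i))_{i\le t}$ is valid with
probability tending to $1$ as $t\to\infty$.} For a class of VC dimension $r-1$ this
result is not needed. One can take $G(x)$ to be the first labeling of $x\in\X^r$ that
$\C$ does not realize. This rule is valid, since $\Px^r(G=f)\le r\er(h)$ for all
$h\in\C$.

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
To generate $G$, pick $t\ge1$ with probability $2^{-t}$, label $t$ examples by fair
coin flips, and apply the map above. The labels are all correct with probability
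$2^{-t}$, independently of the examples. So $G$ is valid with positive probability.

To generate $\phi$, first generate $G$, and let $r$ be its arity. Pick $j\in[r]$
uniformly, and pick $s\ge1$ with probability $2^{-s}$. Draw $z\sim\Px^{r-j}$ and
$w^1,\ldots,w^s\sim\Px^{j-1}$, and draw uniform
$y^1,\ldots,y^s\in\{-1,+1\}^{j-1}$. Let $G_{j,z}$ be the rule of arity $j$ given by
the first $j$ coordinates of $G(\cdot,z)$. For $x\in\X$, find the first $i$ such that
the first $j-1$ coordinates of $G_{j,z}(w^i,x)$ equal $y^i$, and let $\phi(x)$ be
minus the last coordinate. If there is no such $i$, let $\phi(x)=0$.

Condition on a valid $G$. Consider the least $j$ such that $G_{j,z}$ is valid for a
set of $z$ of positive measure; it exists because $j=r$ qualifies. (This index plays
the role of the least order of a null shatter core in \citealp{H12}.) Let
\[
q(x,z)=\Px^{j-1}\big(w:\ f(w)\text{ equals the first $j-1$ coordinates of }G(w,x,z)\big).
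\]
If $j=1$ then $q=1$. If $j>1$, then $q(x,z)=0$ says that $G_{j-1,(x,z)}$ is valid,
which by minimality happens only for a null set of $(x,z)$. So for a set of $z$ of
positive measure, $G_{j,z}$ is valid and $q(x,z)>0$ for almost every $x$.

Fix such a $z$, and condition on $s$ and on the event that $y^i=f(w^i)$ for all $i$.
Given $s$, this event has positive probability and is independent of the $w^i$. Now
$\phi(x)=-f(x)$ forces $G_{j,z}(w^i,x)=f(w^i,x)$ for some $i$. Hence $\phi$ is almost
surely sound, by validity and Fubini's theorem. Also
$\E\ab(\phi)=\int(1-q(x,z))^s\,\Px(dx)$, which is at most $\delta/2$ for large $s$.
For such $s$ we have $\ab(\phi)\le\delta$ with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vc}]
Suppose $F(x)$ shatters $d'$ coordinates, and choose $2^{d'}$ members that witness
this. The vectors that avoid a given rule of arity at most $k$ cannot shatter $k$
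coordinates. By Sauer's lemma, at most $(d'+1)^k$ of the chosen members are among
them. Averaging over the rules $G_i$ gives $2^{d'}/k\le(d'+1)^k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:orient}]
Let $E(V)$ be the number of edges within $V\subseteq W$. We first show that
\begin{equation}\label{eq:edges}
E(V)\le\sum_{y\in V}\min\{|y|,d\}.
\end{equation}
Shifting in coordinate $i$ changes $y_i$ from $+1$ to $-1$ in each $y\in V$ for which
the resulting vector is not already in $V$. Shifting does not decrease the number of
edges or increase the VC dimension, and repeated shifting ends in a downward closed
set $V^*$ \citep{Ha95}. Hence $E(V)\le E(V^*)=\sum_{y^*\in V^*}|y^*|$. The shifts
define a bijection $y\mapsto y^*$ with $|y^*|\le|y|$. Also $|y^*|\le d$, because $V^*$
shatters the positive coordinates of $y^*$. This proves \eqref{eq:edges}. By symmetry
it also holds with $N-|y|$ in place of $|y|$.

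Each edge of $V$ lies within $\{y\in V:|y|\le2d+1\}$ or within
$\{y\in V:|y|\ge2d+1\}$. Apply \eqref{eq:edges} to the first set and its mirror image
to the second. Only the vertices with $|y|=2d+1$ are counted twice, and each of them
contributes $2d$. So
\[
E(V)\le\sum_{y\in V}\min\{|y|,N-|y|,2d\}\qquad\text{for all }V\subseteq W .
\]
This is Hall's condition for assigning each edge to one of its endpoints so that $y$
receives at most $\min\{|y|,N-|y|,2d\}$ edges. Direct each edge away from the endpoint
it is assigned to. (Orienting by Hall's theorem is standard; see \citealp{ADDST24}.)
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} when $\beta_n>0$}

Fix a realizable $(f,\Px)$ and $K\in\nats$, and write $\delta=\delta_K$. Let
\[
\mu=\P\big(\phi\text{ is sound and }\ab(\phi)\le\delta\big),\qquad
\nu(r)=\P\big(0<\er(\phi)\le r\big).
\]
Then $\mu>0$ by Lemma~\ref{lem:sample}, and $\nu(r)\to0$ as $r\to0$. Choose $n_0$ so
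that, for all $n\ge n_0$,
\begin{equation}\label{eq:k}
\begin{gathered}
k\ge\max\{K,1/\delta\},\qquad
\P(G\text{ is valid and has arity}\le k)\ge2/k,\\
\nu(4/k)+1/k<(\mu-1/k)/4 .
\end{gathered}
\end{equation}
Fix $n\ge n_0$. We analyze the three batches in order. The first lemma adapts the idea
behind Hanneke's vote: almost all of the nearly correct voters are exactly correct.

\begin{lemma}\label{lem:first}
With probability at least $1-(4M+3)e^{-2M/k^2}$, the outcome of Steps 0--2 satisfies:
\begin{enumerate}
\item[(i)] $f(x)\in F(x)$ for every $u$ and $\Px^u$-almost every $x\in\X^u$;
\item[(ii)] $\Phi_K$ is sound and $\ab(\Phi_K)\le12\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Hoeffding's inequality, all of the following hold with the stated probability.
\begin{itemize}
\item At least $M/k$ of the $G_i$ are valid and have arity at most $k$.
\item At least $(\mu-1/k)M$ of the $\phi_i$ are sound and have $\ab(\phi_i)\le\delta$.
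\item At most $(\nu(4/k)+1/k)M$ of the $\phi_i$ have $0<\er(\phi_i)\le4/k$.
\item For each $i$, the fractions of $U$ on which $\phi_i=-f$ and $\phi_i=0$ are
within $1/k$ of $\er(\phi_i)$ and $\ab(\phi_i)$, respectively.
\end{itemize}
For almost every $x$, the vector $f(x)$ avoids all the valid $G_i$ on $x$. So the
first item gives (i). As $U$ is independent of the rules, we may assume
$f(U)\in F(U)$. By the net property, $\hat y$ and $f(U)$ then differ on at most a
$1/k$ fraction of $U$. So the fraction on which $\phi_i$ is opposite to $\hat y$ is
within $2/k$ of $\er(\phi_i)$.

It follows that $I_K$ contains every $i$ for which $\phi_i$ is sound and
$\ab(\phi_i)\le\delta$. It also follows that every $i\in I_K$ has $\er(\phi_i)\le4/k$
and $\ab(\phi_i)\le3\delta$. By \eqref{eq:k}, $I_K$ is nonempty and at most a quarter
of its members are unsound. So at almost every $x$, at most a quarter of $I_K$ votes
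for $-f(x)$, and $\Phi_K$ is sound. If $\Phi_K(x)=0$ at such an $x$, then at most half
of $I_K$ votes for $f(x)$, so at least a quarter abstains. The abstaining fraction has
mean at most $3\delta$ under $\Px$, and Markov's inequality gives
$\ab(\Phi_K)\le12\delta$.
\end{proof}

\begin{lemma}\label{lem:second}
Given any outcome of Steps 0--2 that satisfies (ii),
\[
\E\min\{\er(h_K),\er(h_K')\}\le e_p(Kn)+2/M .
\]
\end{lemma}

\begin{proof}
Let $m=Kn$, and let $\gamma$ be the probability that a block is heavy. By a union
bound over subsets of the block,
\[
\gamma\le2^m(12\delta)^{n/(2K(K+1))}=2^m4^{-Kn}=2^{-m}.
\]
Since $\Phi_K$ is sound, the labels in Step 3(a) are almost surely correct. If
$\gamma=0$, then $\E\er(h_K)=e_p(m)$ and we are done.

Suppose $\gamma>0$. For the analysis, extend the $M$ blocks to an infinite i.i.d.\
sequence. Let $\xi$ and $\xi'$ be the error rates of $\alg_p$ on the first light block
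and on the first heavy block, both with their true labels, and with the internal
randomness used in Steps 3(a) and 3(b). These blocks have law $\Px^m$ conditioned on
being light and heavy, respectively. Therefore
\[
(1-\gamma)\E\xi+\gamma\E\xi'=e_p(m).
\]
The $m$ coin flips of Step 3(b) equal the true labels of the first heavy block with
probability $2^{-m}\ge\gamma$, independently of the blocks and of the randomness of
$\alg_p$. Using an auxiliary coin, take a sub-event $J$ of probability exactly
$\gamma$ with the same independence. Off $J$ we have $\er(h_K)=\xi$, unless the first
$M$ blocks are all heavy. On $J$ we have $\er(h_K')=\xi'$, unless the first $M$ blocks
are all light. Hence
\[
\E\min\{\er(h_K),\er(h_K')\}
\le\E[\xi\ind_{J^c}+\xi'\ind_J]+\gamma^M+\gamma(1-\gamma)^M\le e_p(m)+2/M.\qedhere
\]
\end{proof}

Let $\psi(p)=p-p^{2d+1}/N$. On $[0,1]$ this function is increasing, concave and
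$1$-Lipschitz.

\begin{lemma}\label{lem:third}
Given any outcome of Steps 0--3 that satisfies (i),
\[
\E\er(\hat h)\le\psi\big(\min\{\er(h_K),\er(h_K')\}\big)+4^kN/M .
\]
\end{lemma}

\begin{proof}
First suppose that Step 4 has an infinite supply of examples. Consider a cell $R$ with
$\Px(R)>0$, and let $p_R=\min_{y\in\{-1,+1\}}\Px(f=y\mid R)$. The labeled examples of
$R$, with a test point from $\Px(\cdot\mid R)$ inserted, form an i.i.d.\ tuple $x$ that
is independent of the position of the test point. By (i), $f(x)\in F(x)$ almost
surely. The predictor errs exactly when the edge at $f(x)$ in the test coordinate
exists and points away from $f(x)$. Put $B=|f(x)|$, a binomial variable. By
Lemmas~\ref{lem:vc} and~\ref{lem:orient}, the probability of error is at most
\[
\frac{\E\min\{B,N-B,2d\}}N=\frac{\E\min\{B,N-B\}-\P(B=2d+1)}N\le\psi(p_R).
\]
The last step uses $\E\min\{B,N-B\}\le Np_R$, together with
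$\binom N{2d+1}\ge2^{2d+1}$ and $1-p_R\ge1/2$. By concavity, the expected error over
all cells is at most $\psi(\sum_R\Px(R)p_R)$. Both $h_K$ and $h_K'$ are constant on
each cell, so each has error at least $\sum_R\Px(R)p_R$.

With only $M$ examples, the prediction changes only in the cells that receive fewer
than $N-1$ of them. For any $q\in[0,1]$,
\[
q\,\P(\mathrm{Bin}(M,q)<N-1)
=\sum_{i<N-1}\frac{i+1}{M+1}\,\P(\mathrm{Bin}(M+1,q)=i+1)\le\frac NM .
\]
So the expected total mass of these cells is at most $4^kN/M$.
\end{proof}

Only Step 0 uses a random number of examples. To obtain a bounded pool, return a
constant if its coin flips call for more examples than a fixed limit, chosen so that
this has probability at most $1/M$. The three lemmas and Jensen's inequality now give
\[
e_a(n)\le\psi(e_p(Kn))+\zeta,\qquad
\zeta=\frac{3+4^kN}M+(4M+3)e^{-2M/k^2}.
\]
The quantity $\zeta$ depends only on $k$ and $M$, and tends to $0$ as $M\to\infty$.
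Choose $M(n)$ so that $\zeta\le\beta_n^{2d+1}/N$. With
$\eps=\max\{e_p(Kn),\beta_n\}$, we obtain
$e_a(n)\le\psi(\eps)+\eps^{2d+1}/N=\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:main} when $\beta_n=0$}\label{app:infinite}

We take $M=\infty$, splitting the data into countably many infinite subsequences, and
we keep the same $n_0$.

In Step 0, generate infinitely many $G_i$ and $\phi_i$. In the definition of $F(x)$,
require the set of qualifying indices to have lower density at least $1/k$. The proof
of Lemma~\ref{lem:vc} is unchanged. By \eqref{eq:k} and the strong law of large
numbers, (i) holds almost surely.

In Step 1, take infinitely many independent infinite sequences of examples. Call
$u\ge b$ \emph{good} for a sequence $(x_1,x_2,\ldots)$ if $[b]$ is a net for
$F(x_1,\ldots,x_u)$. The map $F$ commutes with permutations of the coordinates. So,
given the rules, each $u$ is good with probability at least $1/2$. By the reverse
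Fatou lemma, a sequence has infinitely many good $u$ with probability at least $1/2$.
Almost surely, then, some sequence does. Take the first such sequence, and request its
first $b$ labels. For each good $u$, choose $\hat y^u\in F(x_1,\ldots,x_u)$ that
agrees with them.

In Step 2, define $I_K$ using the lower limits, along the good $u$, of the fractions
of $x_1,\ldots,x_u$ on which $\phi_i$ is opposite to $\hat y^u$ and on which it
abstains. The strong law holds simultaneously for all the $\phi_i$ and all the
sequences. So almost surely the first limit is within $1/k$ of $\er(\phi_i)$, and the
second equals $\ab(\phi_i)$. Arguing as in Lemma~\ref{lem:first}, with the strong law
in place of Hoeffding's inequality, we find that for all large $M'$ the set
$I_K\cap[M']$ is nonempty and at most a quarter of it is unsound.

Let $\Phi_K(x)$ be a label whose share of the votes in $I_K\cap[M']$ has upper limit
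greater than $1/2$ as $M'\to\infty$. Take $+1$ if both labels qualify, and $0$ if
neither does. At almost every $x$, the share of $-f(x)$ has upper limit at most $1/4$,
so $\Phi_K$ is sound. If $\Phi_K(x)=0$ at such an $x$, the abstaining share has lower
limit at least $1/4$. Fatou's lemma and Markov's inequality give
$\ab(\Phi_K)\le12\delta$. So (ii) holds almost surely.

In Steps 3 and 4, use infinitely many blocks and examples. The proofs of
Lemmas~\ref{lem:second} and~\ref{lem:third} apply without the terms involving $M$.
Hence $e_a(n)\le\psi(e_p(Kn))\le e_p(Kn)$. \qed

\section{Proof of Theorem~\ref{thm:converse}: Classes with an Infinite VCL Tree}
\label{app:converse}

Let $\Sigma$ be the family of nonempty labeled sets that are contained in the labeled
set of some finite path from the root. It is countable, and each member is consistent
with a classifier in $\C$. For each $\sigma\in\Sigma$ and each $N$, there is a set $Z$
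of $N$ points outside the domain of $\sigma$ such that $\sigma\cup y\in\Sigma$ for
every labeling $y$ of $Z$. To find it, extend the path to a sufficiently deep node.
Let $\sigma_1,\sigma_2,\ldots$ list each member of $\Sigma$ infinitely often.

\paragraph{Parameters.}
We choose $n_1,N_1,n_2,N_2,\ldots$ in this order. Take $n_j\ge g(1/(16j))$, with
$n_j>n_{j-1}$ and $n_j\ge16(j-1)(|\sigma_{j-1}|+N_{j-1})$ if $j>1$. Write $n=n_j$, and
define $\alpha$ by $\alpha/(1-\alpha)=4^{-n}/2$. Consider the following random
labeling $y$ of $N$ points. With probability $\alpha$ all labels are $+1$. Otherwise
they are independent, each equal to $+1$ with probability $1/4$. Let $\rho$ be the
fraction of positive labels. As $N\to\infty$ we have $\P(\rho<1/8)\to0$ and
\[
\E[\rho^{n+1}(2\rho-1)]\ \to\ \alpha-(1-\alpha)4^{-n-1}/2>0 .
\]
So we can choose $N=N_j$ with
\begin{equation}\label{eq:gap}
j^{-n-1}\,\E[\rho^{n+1}(2\rho-1)]>n/N+\P(\rho<1/8).
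\end{equation}
Let $Z_j$ be a set of $N_j$ points as above for $\sigma_j$.

\paragraph{The passive algorithm.}
Define a classifier from the first $n_j+1$ examples as follows. It follows $\sigma_j$
on the domain of $\sigma_j$. It is $+1$ on $Z_j$ if all $n_j+1$ examples lie in $Z_j$
and are positive. In all other cases it is $-1$. Let $e_j^\circ$ be its expected error.
On a sample of size $m\in(n_j,n_{j+1}]$, the algorithm $\alg_p$ returns this
classifier, corrected to the observed label at every sample point. For $m\le n_1$ it
returns a constant. Let $\Lambda_p$ be the maximum of $g$ and the least label
complexity of $\alg_p$.

Put $\mis(m)=\P(X_{m+1}\notin\{X_1,\ldots,X_m\})$. This is nonincreasing in $m$. It
tends to $0$ if $\Px$ has countable support, and it is at most $s/m$ if the support
has $s$ points. For $m>n_1$ we have $e_p(m)\le\mis(m)$. Hence
\begin{equation}\label{eq:env}
\sup_{m>n_j}e_p(m)\le\max\{e_j^\circ,\mis(n_{j+1})\}.
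\end{equation}
Now fix a halting active algorithm.

\begin{lemma}\label{lem:step}
Let $\Px_0$ be supported on the domain of $\sigma_j$, let $1/j\le\delta\le1/2$, and
let $\Px=(1-\delta)\Px_0+\delta\,\mathrm{Unif}(Z_j)$. There is a labeling $y$ of $Z_j$
such that, for a target extending $\sigma_j\cup y$,
\begin{equation}\label{eq:beat}
e_a(n_j)>\max\{e_j^\circ,\ \mis(n_{j+1}),\ 1/(16j)\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $n=n_j$ and $N=N_j$, and draw $y$ as above. Condition on the unlabeled data, the
learner's randomness, and the at most $n$ answers. The posterior odds of the first
branch in the definition of $y$ are at most $4^n\alpha/(1-\alpha)=1/2$. So each point
of $Z_j$ whose label was not requested is positive with conditional probability at
most $\frac13+\frac23\cdot\frac14=\frac12$. Any prediction at such a point is
therefore wrong with at least the probability that the point is positive. Let
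$a(y)\in[0,\delta]$ be the expected mass of the learner's mistakes within $Z_j$, given
$y$. We have shown that $\E a(y)\ge\delta(\E\rho-n/N)$.

On the other hand, $e_j^\circ(y)=\delta\big(\rho-(\delta\rho)^{n+1}(2\rho-1)\big)$.
By \eqref{eq:gap},
\[
\E\big[(a(y)-e_j^\circ(y))\ind_{\{\rho\ge1/8\}}\big]
\ge\delta\Big(\delta^{n+1}\E[\rho^{n+1}(2\rho-1)]-n/N-\P(\rho<1/8)\Big)>0 .
\]
So some $y$ with $\rho\ge1/8$ has $e_a(n)\ge a(y)>e_j^\circ(y)$. For this $y$,
\[
e_j^\circ(y)\ge\frac{\delta\rho}2\ge\frac1{16j}
\ge\frac{|\sigma_j|+N_j}{n_{j+1}}\ge\mis(n_{j+1}).\qedhere
\]
\end{proof}

\paragraph{A single hard pair.}
Identify $(f,\Px)$ with the law of $(X,f(X))$, and use the total variation distance.
The quantities $e_j^\circ$ and $\mis(n_{j+1})$ are continuous, since each depends on a
bounded number of examples. So is $e_a(n_j)$. Indeed, under a given law the learner
reads beyond the first $T$ examples with probability tending to $0$ as $T\to\infty$.
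Under a nearby law, the first $T$ labeled examples and a test example can be coupled
to coincide with those under the given law with high probability. Thus
\eqref{eq:beat} is an open condition.

Start with the uniform law on some $\sigma\in\Sigma$, and a ball around it. Suppose
the current law is supported on $\sigma\in\Sigma$. Choose $\delta\le1/2$ smaller than
the radius of the current ball, and choose a new, larger index $j\ge1/\delta$ with
$\sigma_j=\sigma$. Lemma~\ref{lem:step} gives a law in the interior of the ball,
supported on $\sigma\cup y\in\Sigma$, that satisfies \eqref{eq:beat}. Around it choose
a closed ball, inside the previous one and of at most half its radius, throughout
which \eqref{eq:beat} holds for this $j$. Repeat.

The laws converge to a law supported on the union of the increasing labeled sets. Let
$f$ extend this union, and let $\Px$ be the marginal. The pair is realizable, because
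each of the finite labeled sets is consistent with $\C$ and their masses tend to $1$.
It satisfies \eqref{eq:beat} for infinitely many $j$. The support of $\Px$ is
countable, so $e_p(m)\to0$ and $\Lambda_p(\cdot,f,\Px)$ is finite.

For these $j$, put $\eps_j=\max\{\sup_{m>n_j}e_p(m),\,1/(16j)\}$, which tends to $0$.
Since $g(\eps_j)\le n_j$, we have $\Lambda_p(\eps_j,f,\Px)\le n_j+1$. By
\eqref{eq:env} and \eqref{eq:beat}, $e_a(n_j)>\eps_j$, so
$\Lambda_a(\eps_j,f,\Px)\ge n_j+1$. \qed

\section{Proof of Theorem~\ref{thm:two}: Two Batches Do Not Suffice}\label{app:two}

We start with a random construction in the spirit of the $\eps$-net lower bound of
\citet{KPW92}.

\begin{lemma}\label{lem:design}
For every $L$ and all large $N$, there are $L$-subsets $A_1,\ldots,A_{N^2}$ of $[N]$
such that any two share at most $4$ elements, and every $W\subseteq[N]$ with
$|W|\le N/2$ is disjoint from at least $4^{-L}N^2$ of them.
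\end{lemma}

\begin{proof}
Choose the sets independently and uniformly. A given pair shares $5$ elements with
probability $O(N^{-5})$, and there are fewer than $N^4$ pairs. For large $N$, each set
misses a given $W$ with probability at least $3^{-L}$. By Hoeffding's inequality, the
second property fails with probability at most
$2^N\exp(-2(3^{-L}-4^{-L})^2N^2)$. Both failure probabilities tend to $0$.
\end{proof}

\subsection{The Class and the Distribution}

Let $L_1,L_2,\ldots\ge8$ be integers that take each value $L\ge8$ infinitely often.
Let $N_1,N_2,\ldots$ be multiples of $8$ that grow quickly, as specified below. Put
\[
S_j=[N_j^2],\qquad T_j=S_1\times\cdots\times S_{j-1},\qquad
n_j=N_j|T_j|/8,\qquad Q_j=4^{L_j+1}n_j .
\]
Let $(A^j_s)_{s\in S_j}$ be given by Lemma~\ref{lem:design} for $(L_j,N_j)$. Fix an
$N_j$-to-one map $\cell_j:S_j\to[N_j]$. We will have $Q_j\le N_j^2$, so we can also
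fix a map $\pi_j:S_j\to[Q_j]$ whose fibers have size at most $2N_j^2/Q_j$.

The instance space is a disjoint union $\X_1\cup\X_2$. The first part is
$\X_1=\prod_jS_j$, and $\Px$ is half the uniform measure on it. Write
$\langle u\rangle$ for the set of sequences with prefix $u$. For $u\in T_j$, the value
of $\cell_j(x_j)$ divides $\langle u\rangle$ into $N_j$ \emph{cells}, each of mass
$1/(16n_j)$. The second part $\X_2$ is the union of the sets $D_v=\{v\}\times[0,1)$
over all finite sequences $v$ of pairs of positive integers. Fix in advance weights
$\eta_v>0$ that sum to $1/2$, and let $\Px$ spread mass $\eta_v$ uniformly on $D_v$.
For $q\in[Q_j]$, put $I(v,j,q)=\{v\}\times[(q-1)/Q_j,q/Q_j)$.

A \emph{history} is a finite or infinite sequence $((j_1,q_1),(j_2,q_2),\ldots)$ with
\emph{levels} $j_1<j_2<\cdots$ and with $q_i\in[Q_{j_i}]$. The class $\C$ has one
classifier $f_{t,w}$ for each $t\in\X_1$ and each history $w$.
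\begin{itemize}
\item A point $x\in\X_1$ is positive if and only if $x\ne t$ and
$\cell_j(x_j)\in A^j_{t_j}$, where $j$ is the first index with $x_j\ne t_j$.
\item A point of $\X_2$ is positive if and only if it lies in some $I(v,j,q)$ such
that the concatenation $v(j,q)$ is a prefix of $w$.
\end{itemize}

\begin{lemma}
$\C$ is a VC class.
\end{lemma}

\begin{proof}
It suffices to treat the two parts separately. Let $Y\subseteq\X_1$ have $\ell$
points, and let $Y(t)$ be the set of those that share the longest prefix with $t$. The
sets $Y(t)$ belong to a laminar family on $Y$, so there are at most $2\ell$ of them.
The label of $x\in Y\setminus Y(t)$ does not change if $t$ is replaced by a member of
$Y(t)$, so it is determined by $Y(t)$. If the labels on $Y(t)$ are not constant, then
the index $j$ at which its points leave $t$ is the first index at which they differ
from one another. In that case $j$ is determined by $Y(t)$, and the labels are given
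by one of the sets $A^j_s$. These sets form a family of VC dimension at most $5$. So
$Y$ has at most $2\ell(2+(\ell+1)^5)$ labelings, which is less than $2^\ell$ for large
$\ell$.

Next suppose that $x\in D_v$ and $x'\in D_{v'}$, with $v\ne v'$, are both positive
under some history. Then one of $v,v'$, say $v$, is a proper prefix of the other, and
every history that makes $x'$ positive also makes $x$ positive. So a shattered subset
of $\X_2$ lies in a single $D_v$. There the positive set is an interval, so the subset
has at most two points.
\end{proof}

Call $f_{t,w}$ \emph{coherent} if $q=\pi_j(t_j)$ for every entry $(j,q)$ of $w$, and
say that it \emph{switches} at the levels of $w$.

Let $u\in T_j$, let $v$ be a history with all levels below $j$, and let $s\in S_j$ and
$a\in\{0,1\}$. The \emph{level-$j$ truncation} $h_{u,v,s,a}$ is $-1$ on
$\langle us\rangle$. Elsewhere it equals $f_{t,w}$, where $t$ is any point of
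$\langle us\rangle$, and where $w=v$ if $a=0$ and $w=v(j,\pi_j(s))$ if $a=1$. A
coherent target has its own level-$j$ truncation: $us$ is the prefix of $t$, $v$ is
the part of $w$ below level $j$, and $a$ records whether it switches at $j$. The
target and this truncation differ on mass at most $\tau_j=\sum_{i>j}L_i/n_i$.

Suppose that $Q_i\ge2Q_{i-1}$ for all $i$. Then two level-$j$ truncations with
$(u,v)\ne(u',v')$ differ on mass at least some $\gamma_j>0$ that depends only on the
levels below $j$. Indeed, if $u$ and $u'$ first differ at index $i$, the truncations
disagree on at least half of a cell indexed by $A^i_{u_i}\setminus A^i_{u_i'}$. If
$v\ne v'$, let $v_0$ be their longest common prefix. In $D_{v_0}$, one truncation is
positive on an interval of level below $j$. The other is positive on a different such
interval, or on a set of at most half the length.

The number $H_j$ of level-$j$ truncations is $2N_j^2$ times a number that depends only
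on the earlier levels. We can therefore choose $N_1,N_2,\ldots$ in turn so that
Lemma~\ref{lem:design} applies, $n_j$ is increasing, $2Q_{j-1}\le Q_j\le N_j^2$, and
\begin{equation}\label{eq:growth}
n_j\ge j\,32^{L_j},\qquad
L_j^5/n_j\le2^{-j}n_{j-1}^{-5},\qquad
H_je^{-\gamma_jn_j}\le n_j^{-2}/2 .
\end{equation}
Here $n_0=Q_0=\gamma_1=1$. In particular $\tau_j\le n_j^{-5}/2$, so that
$(jn_j+1)\tau_j\le n_j^{-2}/2$.

\subsection{The Passive Algorithm}

On a sample of size $m\in[n_j,n_{j+1})$, the algorithm $\alg_p$ keeps the first
$\min\{m,jn_j\}$ examples. It returns a level-$j$ truncation consistent with them,
preferring one with $a=1$. If there is none, or if $m<n_1$, it returns a constant. Let
$\Lambda_p$ be the maximum of $\lceil\eps^{-1/2}\rceil$ and the least label complexity
of $\alg_p$.

\begin{lemma}\label{lem:passive}
Let a coherent target have level-$j$ truncation $h_{u,v,s,a}$, and put $r=\eta_v/Q_j$.
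For $1\le K\le j$ and all $m\ge Kn_j$,
\[
e_p(m)\le n_j^{-2}+L_j^5e^{-KL_j/64}/n_j+(1-a)\,re^{-Kn_jr}.
\]
Moreover, $e_p(m)\to0$ as $m\to\infty$.
\end{lemma}

\begin{proof}
First let $m<n_{j+1}$, and write $L=L_j$ and $n=n_j$. The algorithm keeps between $Kn$
and $jn$ examples. At a cost of $(jn+1)\tau_j\le n^{-2}/2$ we may replace the target by
its truncation. There are then three ways to return a wrong truncation.

The pair $(u,v)$ is wrong with probability at most $H_je^{-\gamma_jn}\le n^{-2}/2$.

If $(u,v)$ is right and $s$ is wrong, the positive examples in $\langle u\rangle$
occupy at most $4$ cells. Each of the $L$ cells of $A^j_s$ has a positive part of mass
at least $1/(32n)$, and $L-4\ge L/2$. So this has probability at most
$L^4e^{-KL/64}$. The error is then at most $2L/(16n)+2/Q_j\le L/n$.

If only $a$ is wrong, then the true value is $a=0$ and no example lies in
$I(v,j,\pi_j(s))$. This has probability at most $e^{-Knr}$, and the error is $r$.

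This proves the bound for $m<n_{j+1}$. If $m\in[n_i,n_{i+1})$ with $i>j$, apply it at
level $i$ with $K=1$. This gives $e_p(m)\le3L_i^5/n_i\le n_j^{-2}$, by
\eqref{eq:growth}. Both claims follow.
\end{proof}

\subsection{The Lower Bound}

Fix a two-batch active algorithm, and consider its run with budget $n_j$. The first
batch does not depend on the target. Call $u\in T_j$ \emph{sparse} if, with
probability at least $1/2$, the first batch has at most $N_j/2$ points in
$\langle u\rangle$. A prefix that is not sparse receives more than $N_j/4$ points in
expectation. Since $n_j=N_j|T_j|/8$, at least half of $T_j$ is sparse.

For $u,v,s$ as above, let $O(u,v,s)$ be the union of $\langle us\rangle$, the interval
$I(v,j,\pi_j(s))$, and all $D_{v'}$ such that $v(j,\pi_j(s))$ is a prefix of $v'$. Let
$E(u,v,s)$ be the event that the learner, run on the target $h_{u,v,s,0}$, requests no
label in $O(u,v,s)$. Put $\theta_j=4^{-L_j}/8$. Call $s$ \emph{hidden} for $(u,v)$ if
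$\P(E(u,v,s))\ge\theta_j$.

\begin{lemma}\label{lem:hidden}
If $u$ is sparse, then for every $v$, at least a $\theta_j$ fraction of $S_j$ is
hidden for $(u,v)$.
\end{lemma}

\begin{proof}
We drop the subscript $j$. Fix the unlabeled data and the learner's randomness, and
suppose the first batch has at most $N/2$ points in $\langle u\rangle$. For at least
$4^{-L}N^2$ values of $s$, it meets no cell of $A_s$. The targets $h_{u,v,s,0}$ for
these $s$ all give the same answers to the first batch, and so lead to the same second
batch. Each of the at most $n$ requested points lies in $O(u,v,s)$ for at most
$2N^2/Q$ values of $s$. So $E(u,v,s)$ occurs for at least
$4^{-L}N^2-2nN^2/Q=4^{-L}N^2/2$ values of $s$. Since $u$ is sparse, the average of
$\P(E(u,v,s))$ over $s$ is at least $4^{-L}/4=2\theta$. The claim follows.
\end{proof}

Let $s$ be hidden for $(u,v)$, and write $I=I(v,j,\pi_j(s))$. Say that $s$ has
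\emph{type 1} if, with probability at least $\theta_j/2$, the event $E(u,v,s)$ occurs
and the output is negative on at least half of $I$. Otherwise say that it has
\emph{type 0}. In that case, with probability at least $\theta_j/2$, the event occurs
and the output is positive on at least half of $I$.

Consider a coherent target $f_{t,w}$ with $t\in\langle us\rangle$ whose history below
level $j$ is $v$. Suppose that either $s$ has type 1 and the target switches at $j$,
or $s$ has type 0 and $w=v$. In both cases the target agrees with $h_{u,v,s,0}$
outside $O(u,v,s)$, so on $E(u,v,s)$ the learner gives the same output. The target is
positive on $I$ in the first case and negative on $I$ in the second. So in both cases,
if $\eta_v\ge2^{-L_j}$,
\begin{equation}\label{eq:lower}
e_a(n_j)\ge\frac{\theta_j}2\cdot\frac{\eta_v}{2Q_j}
=\frac{16^{-L_j}\eta_v}{128\,n_j}\ge\frac{32^{-L_j}}{128\,n_j}.
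\end{equation}

\paragraph{Choosing the target.}
Draw $t$ uniformly from $\X_1$, and build $w$ level by level. At level $j$, let
$u=(t_1,\ldots,t_{j-1})$, and let $v$ be the history built so far. Append
$(j,\pi_j(t_j))$ if and only if $\eta_v\ge2^{-L_j}$ and $t_j$ is hidden for $(u,v)$
with type 1. The resulting target is coherent.

Let $B_L$ be the event that $u$ is sparse at infinitely many levels with $L_j=L$. By
the reverse Fatou lemma, $\P(B_L)\ge1/2$ for each $L\ge8$. By the same lemma,
infinitely many of the $B_L$ occur with probability at least $1/2$. At a level where
$u$ is sparse, Lemma~\ref{lem:hidden} shows that $t_j$ is hidden with conditional
probability at least $4^{-L_j}/8$, given $t_1,\ldots,t_{j-1}$. L\'evy's conditional
Borel--Cantelli lemma says that, almost surely, adapted events occur infinitely often
if the sum of their conditional probabilities diverges. So we can fix a $t$ such that,
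for infinitely many $L$, there are infinitely many levels with $L_j=L$ at which $t_j$
is hidden. Let $f=f_{t,w}$. By Lemma~\ref{lem:passive}, $\Lambda_p(\cdot,f,\Px)$ is
finite.

Fix $c\ge1$, and put $\eps_j=32^{-L_j}/(256\,c\,n_j)$. By \eqref{eq:growth},
$n_j^{-2}=o(\eps_j)$. We claim that for some $K$ and infinitely many $j$,
\begin{equation}\label{eq:final}
e_a(n_j)\ge2c\eps_j\qquad\text{and}\qquad\sup_{m\ge Kn_j}e_p(m)\le\eps_j .
\end{equation}

Suppose first that $w$ is infinite. At every level where $f$ switches,
\eqref{eq:lower} gives the first inequality. The histories $v$ at these levels are
distinct, so $\eta_v\to0$, and hence $L_j\to\infty$ along them. Apply
Lemma~\ref{lem:passive} with $K=256$ and $a=1$. Its bound is
$n_j^{-2}+L_j^5e^{-4L_j}/n_j$, which is $o(\eps_j)$ because $e^4>32$.

Suppose instead that $w=v$ is finite. Choose $L$ with $2^{-L}\le\eta_v$ such that
$t_j$ is hidden at infinitely many levels with $L_j=L$. After the last switch all of
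these have type 0, so \eqref{eq:lower} again gives the first inequality. Along these
levels, $n_j\eps_j$ and $n_jr=4^{-L-1}\eta_v$ are positive constants. So for a
sufficiently large constant $K$, Lemma~\ref{lem:passive} gives the second inequality
for all large such $j$. This proves \eqref{eq:final}.

For large $j$ we also have $\lceil\eps_j^{-1/2}\rceil\le n_j$. So \eqref{eq:final}
gives
\[
\Lambda_a(c\eps_j,f,\Px)>n_j\ge\Lambda_p(\eps_j,f,\Px)/K
\]
for infinitely many $j$. Since $\eps_j\to0$, this proves the theorem. \qed

\begin{thebibliography}{99}

\bibitem[Asilis et~al.(2024)]{ADDST24}
J.~Asilis, S.~Devic, S.~Dughmi, V.~Sharan, and S.-H.~Teng.
Regularization and optimal multiclass learning. In \emph{COLT}, 2024.

\bibitem[Balcan et~al.(2010)]{BHV10}
M.-F.~Balcan, S.~Hanneke, and J.~Wortman Vaughan.
The true sample complexity of active learning.
\emph{Machine Learning}, 80(2--3):111--139, 2010.

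\bibitem[Bousquet et~al.(2021)]{BHMHY21}
O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel, and A.~Yehudayoff.
A theory of universal learning. In \emph{STOC}, 2021. Full version: arXiv:2011.04483.

\bibitem[Bousquet et~al.(2022)]{BDKMMS22}
O.~Bousquet, A.~Daniely, H.~Kaplan, Y.~Mansour, S.~Moran, and U.~Stemmer.
Monotone learning. In \emph{COLT}, 2022.

\bibitem[Dasgupta(2005)]{D05}
S.~Dasgupta. Coarse sample complexity bounds for active learning. In \emph{NIPS}, 2005.

\bibitem[Hanneke(2012)]{H12}
S.~Hanneke. Activized learning: Transforming passive to active with improved label
complexity. \emph{Journal of Machine Learning Research}, 13:1469--1587, 2012.
arXiv:1108.1766.

\bibitem[Hanneke(2025)]{H25}
S.~Hanneke. Agnostic active learning is always better than passive learning.
In \emph{NeurIPS}, 2025.

\bibitem[Hanneke and Yang(2015)]{HY15}
S.~Hanneke and L.~Yang. Minimax analysis of active learning.
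\emph{Journal of Machine Learning Research}, 16:3487--3602, 2015.

\bibitem[Hanneke et~al.(2024)]{HKMV24}
S.~Hanneke, A.~Karbasi, S.~Moran, and G.~Velegkas.
Universal rates for active learning. In \emph{NeurIPS}, 2024.

\bibitem[Haussler(1995)]{Ha95}
D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded
Vapnik--Chervonenkis dimension.
\emph{Journal of Combinatorial Theory, Series A}, 69(2):217--232, 1995.

\bibitem[Haussler and Welzl(1987)]{HW87}
D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries.
\emph{Discrete \& Computational Geometry}, 2:127--151, 1987.

\bibitem[Haussler et~al.(1994)]{HLW94}
D.~Haussler, N.~Littlestone, and M.~Warmuth.
Predicting $\{0,1\}$-functions on randomly drawn points.
\emph{Information and Computation}, 115(2):248--292, 1994.

\bibitem[Koml\'os et~al.(1992)]{KPW92}
J.~Koml\'os, J.~Pach, and G.~Woeginger. Almost tight bounds for $\eps$-nets.
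\emph{Discrete \& Computational Geometry}, 7:163--173, 1992.

\bibitem[Yang and Hanneke(2013)]{YH13}
L.~Yang and S.~Hanneke. Activized learning with uniform classification noise.
In \emph{ICML}, pages 370--378, 2013.

\end{thebibliography}

\end{document}
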